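\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbf E}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\hp}{\hat p}
\newcommand{\hmu}{\hat\mu}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\algss}{\textit{Slice-and-Sort}}
\newcommand{\algtrap}{\textit{Trap-the-Slices}}
\newcommand{\algsc}{\textit{Split-and-Count}}
\newcommand{\pacr}{$(\eps,\delta)$-\textbf{PAC-Rank}}
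\newcommand{\pace}{$(\eps,\delta)$-\textbf{PAC-Estimate}}

\title{\bfseries Active Ranking with Arbitrary Independent Utilities:\\ A Subset-Size Threshold and the Universality\\ of the Plackett-Luce Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $(\eps,\delta)$-PAC ranking of $n$ items from top-$m$ feedback on adaptively chosen subsets of at most $k$ items. Preferences come from independent random utilities whose distributions are arbitrary and unknown. For the Plackett-Luce model the sample complexity is known to be of order $\frac{n}{m\eps^2}\ln\frac n\delta$, whatever the value of $k$. For general independent utilities we show that the subset size has a threshold at $k=\Theta(1/\eps)$. Below it the sample complexity is $n^2/m^2$, and above it the sample complexity is
\[
\min\Big\{\frac{n^2}{m^2},\ \frac nm\exp\Big(\Theta\Big(\frac1{\eps+m\eps^2}\Big)\Big)\Big\},
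\]
in both cases up to factors polynomial in $\ln n$ and $1/\eps$ at constant confidence. Thus larger subsets can save a factor of nearly $n$, and the feedback length enters an exponent. We then show that long rankings make the parametric assumption unnecessary. Once $m$ exceeds a fixed polynomial in $(\ln n)/\eps$, every independent-utility model can be ranked in $O\big(\frac{n}{m\eps^2}(\frac{\ln n}{\ln m})^3\ln\frac n\delta\big)$ rounds. If also $m\ge n^{\Omega(1)}$, this is the Plackett-Luce rate, and it is optimal up to a constant. Our algorithms assume no transitivity or smoothness, and they estimate all $\binom n2$ pairwise preference probabilities to within $\eps$.
\end{abstract}

\section{Introduction}

Sorting needs far fewer than $n^2$ comparisons because most comparisons follow from others. When comparisons are random, this saving depends on the preference model. It survives independent comparison errors \cite{FRPU}, and it holds in the Plackett-Luce (PL) model \cite{Szorenyi}. It can fail under strong stochastic transitivity alone \cite{Fal17}.

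Saha and Gopalan \cite{SG19} asked what a learner gains by comparing $k$ items at a time and seeing the best $m$ of them in order. For the PL model they gave probably approximately correct (PAC) ranking algorithms that use $O(\frac{n}{m\eps^2}\ln\frac n\delta)$ rounds, and a matching lower bound for symmetric algorithms. In that model, then, the subset size is irrelevant and the feedback length gives a linear speed-up. They left other choice models open.

We answer their question for the class of all random utility models with independent utilities. Each item may have its own distribution, of any shape. Examples are players who differ in consistency as well as in skill, and products that some users love and others dislike. An item is then no longer described by a score, and pairwise preferences may be cyclic. Our contributions are as follows.

\begin{enumerate}
\item With winner feedback on subsets of size $O(1/\eps)$, we estimate all pairwise preference probabilities, and hence rank, in $e^{O(1/\eps)}\,n\ln^2n\ln\frac n\delta$ rounds (Section~\ref{sec:wi}). The subset size does not depend on $n$.

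\item This subset size is optimal up to a constant. If $k\le 1/(120\eps)$, every algorithm needs $\Omega(n^2/m^2)$ rounds, which is essentially the cost of examining every pair (Section~\ref{sec:lb}).

\item Above the threshold, top-$m$ feedback reduces the exponent $1/\eps$ to $1/(\eps+m\eps^2)$. We prove that this exponent is optimal up to a constant for every $k$ (Theorems~\ref{thm:lbtr} and~\ref{thm:tr}).

\item For long rankings, a second algorithm attains the PL rate $\frac{n}{m\eps^2}\ln\frac n\delta$ on the whole class, up to a factor $O((\ln n/\ln m)^3)$. No algorithm beats the PL rate (Theorems~\ref{thm:coins} and~\ref{thm:long}).
\end{enumerate}

The algorithms of \cite{SG19} compare every item with one pivot item. In our setting no single item is a useful reference, so we use \emph{virtual pivots}: quantiles of a mixture of many items' utility distributions. Playing an item against $d$ random members of the mixture reveals $d$ moments. These moments bracket the item's distribution function at each virtual pivot, with average width $O(1/d)$. We use the brackets to sort the quantiles of all the items together. The lower bounds hide two items whose low moments agree with those of the rest.

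\medskip\noindent\textbf{Related Work.}
For pairwise comparisons, Falahatgar et al.\ \cite{Fal18} rank and estimate all pairwise probabilities with nearly linearly many queries. They assume strong stochastic transitivity and a stochastic triangle inequality, and independent utilities need satisfy neither. Without the triangle inequality, ranking takes $\Omega(n^2)$ comparisons \cite{Fal17}. Our lower bounds borrow the idea of a single hidden pair from that work.

For subsets, Vojnovi\'c and Yun \cite{VY} study how the subset size affects estimation under a common noise distribution. Best-item identification under common noise is treated in \cite{SG20}, and ranking under common log-concave noise, with all items shown in every round, in \cite{AMM}. Chierichetti et al.\ learn a PL model on all subsets from $O(n\eps^{-2}\ln n)$ pairwise queries \cite{Chi26}, and learn arbitrary correlated models from subsets of size $\Theta(\sqrt n)$ at superpolynomial cost \cite{Chi24}. Blum, Mansour and Morgenstern \cite{BMM} learn independent bid distributions from the winners of auctions. Their learner can set a numerical reserve price, which is a pivot of the kind we have to simulate. We know of no published subquadratic bound for ranking arbitrary independent utilities from ordinal feedback.

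Several of our tools come from elsewhere. Moment methods for binomial mixtures, including the cost $e^{O(d^2/M)}$ of estimating a degree-$d$ statistic from $M$ trials, appear in \cite{TKV,VKVK}. We use Selberg's one-sided approximations \cite{Mont} and the eigenfunctions of the Bernstein--Durrmeyer operator \cite{Derr}. Sorting by repeatedly halving a window follows \cite{GLLP}. Randomly shifted grids are a standard device of geometric algorithms.

\section{Preliminaries}

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\clip(z)=\min\{1,z_+\}$. For a ranking $\sigma$, the position of item $i$ is $\sigma(i)$, and position $1$ is best. All constants hidden in asymptotic notation are absolute. We abbreviate
\[
\kappa=\frac1{\eps+m\eps^2}.
\]

\subsection{Random Utility Models with Independent Utilities}

An \emph{independent-utility model} consists of independent real random variables $X_1,\dots,X_n$ with continuous distribution functions $F_1,\dots,F_n$.\footnote{Atoms are covered if ties are broken uniformly at random. With $\bar F=\frac1n\sum_iF_i$, replace $X_i$ by an independent uniform point of $[\bar F(X_i-),\bar F(X_i)]$. The new distribution functions are continuous, and the law of the ordering is unchanged.} Items are preferred in decreasing order of utility, and $p_{ij}=\Pr(X_i>X_j)$. Shifted Gumbel variables give the PL model. Gaussians with arbitrary means and variances give the heteroscedastic probit model.

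Only the order of the utilities is observed. When analysing algorithms we therefore apply an increasing map and assume that all utilities lie in $[0,1]$.

\section{Problem Setup}\label{sec:setup}

Throughout, $n\ge8$, $2\le k\le n$, $1\le m\le k$ and $\eps,\delta\in(0,\frac14]$. In each round the learner plays a set of at most $k$ distinct items, and the utilities are drawn afresh. Since the $p_{ij}$ may contain cycles, we compare a ranking with the best one available.

\begin{defn}[$\eps$-Best-Ranking]
Let $\Err(\sigma)=\max\{(p_{ij}-\frac12)_+:\sigma(i)>\sigma(j)\}$. A ranking $\sigma$ is an $\eps$-Best-Ranking if $\Err(\sigma)<\eps+\min_{\sigma'}\Err(\sigma')$.
\end{defn}

When the minimum is zero, as in the PL model and in all our lower bound instances, this is the criterion of \cite{Szorenyi}. It is called the multiplicative criterion in \cite{SG19}.

\subsection{Feedback models}

\noindent\textbf{Winner information (WI).} The learner sees which item of the played set $S$ has the largest utility.

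\smallskip\noindent\textbf{Top-$m$ ranking (TR).} The learner sees the best $\min\{m,|S|\}$ items of $S$, in order. WI is the case $m=1$. A set of at most $m$ items is ranked in full.

\smallskip
In \cite{SG19} every played set has exactly $k$ items. Here smaller sets must be allowed, because two items whose utilities lie below all the others never win in a set of three.

\subsection{Performance Objective: Correctness and Sample Complexity}

An algorithm is \pacr\ if, on every independent-utility model, it stops almost surely and returns an $\eps$-Best-Ranking with probability at least $1-\delta$. It is \pace\ if it instead returns estimates with $\max_{i\ne j}|\hp_{ij}-p_{ij}|\le\eps$. Its \emph{sample complexity} is the worst-case expected number of rounds. We prove upper bounds for estimation and lower bounds for ranking. The next lemma makes both apply to both problems.

\begin{lem}\label{lem:reduce}
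An $(\eps/3,\delta)$-\textbf{PAC-Estimate} algorithm gives an \pacr\ algorithm, with no further rounds and polynomial additional computation.
\end{lem}

\section{Estimation with Virtual Pivots}\label{sec:est}

\subsection{Bracketing the distribution functions}

Fix an integer $d\ge2$ and a probability vector $w$ on $[n]$, and let $G=\sum_jw_jF_j$. The \emph{virtual pivots} are points $0=x_0<x_1<\dots<x_d=1$ with $G(x_g)=g/d$. The learner does not know their values.

A \emph{probe} of item $i$ plays $i$ with at most $M$ items drawn from $w$. There are two kinds, each with its own parameters:
\begin{align*}
\text{winner probes:}\quad&M=d,&\Gamma&=5(d+1)^26^d;\\
\text{ranking probes:}\quad&M\ge2d-1,&\Gamma&=5(d+1)e^{2d(d+1)/(M+1)}.
\end{align*}
A winner probe observes only the winner, and a ranking probe observes the full order. In both cases put $\Lambda=2d\,\Gamma M(M+1)$.

\begin{lem}[Brackets at virtual pivots]\label{lem:bracket}
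Suppose $\max_jw_j\le2/\Lambda$, and let $\eta\in(0,1)$. Probe each item in the support of $w$ independently $T=\lceil8d^2\Gamma^2\ln(4dn/\eta)\rceil$ times. From the outcomes one can compute numbers $\lo_{ig},\hi_{ig}$ such that, with probability at least $1-\eta$, for all such items $i$ and all $g$,
\[
\lo_{ig}\le F_i(x_g)\le\hi_{ig},\qquad\sum_jw_j(\hi_{jg}-\lo_{jg})\le\frac8d.
\]
Here $\lo_{i0}=\hi_{i0}=0$ and $\lo_{id}=\hi_{id}=1$. Probes of different items need not be independent.
\end{lem}

\subsection{Estimating pairwise preferences from slices}

Fix an integer $r$. A \emph{slice} is a pair $t=(i,a)\in[n]\times[r]$. It represents the $a$-th lowest of $r$ equally likely ranges of $X_i$. We attach to it the slightly wider interval
\[
I_t=\Big\{x:\frac{a-2}r\le F_i(x)\le\frac{a+1}r\Big\}.
\]
A \emph{verdict} on two slices declares one of them to be below the other. The verdict ``$s$ is below $t$'' is \emph{valid} if $x\le y$ for some $x\in I_s$ and $y\in I_t$.

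\begin{lem}[Verdicts determine preferences]\label{lem:slices}
Let $i\ne j$, and suppose each of the $r^2$ pairs $\{(i,a),(j,b)\}$ has one valid verdict. Let $\hp_{ij}$ be the fraction of these verdicts that put the slice of $j$ below. Then $|\hp_{ij}-p_{ij}|\le4/r$.
\end{lem}

\section{Algorithms for WI Feedback}\label{sec:wi}

By Lemma~\ref{lem:slices} it is enough to sort the slices, with overlapping slices allowed in either order. We set
\[
r=\lceil4/\eps\rceil,\qquad N=nr,\qquad L=240,\qquad d=64Lr,\qquad\eta=\delta/(4N^3).
\]

\subsection{The \algss\ algorithm}

\algss\ (Algorithm~\ref{alg:ss}) keeps a list $\cA$ of slices that is correctly ordered except between positions at most $D$ apart. Each phase halves $D$ by running a subroutine on overlapping blocks of the list. The subroutine either locates a slice within a small \emph{cell} of its block, or decides all the slice's comparisons in the block. In the second case the slice can leave the list.

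A few pairs of items are put in a set $\cD$ and compared directly at the end. A pair of slices is \emph{settled} if it has a verdict, if its two items are equal, or if its two items form a pair in $\cD$.

\begin{algorithm}[htbp]
\caption{\algss}\label{alg:ss}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $\cA\leftarrow$ all slices in any order; $D\leftarrow N$; $\cD\leftarrow\emptyset$
\WHILE{$D\ge r\Lambda$}
\STATE Cut $\cA$ into consecutive segments $C_1,C_2,\dots$ of length $D$ (the last may be shorter)
\STATE For each segment $C_h$, set $B_h\leftarrow\bigcup_{|h'-h|\le2}C_{h'}$ and $B^\circ_h\leftarrow\bigcup_{|h'-h|\le1}C_{h'}$
\STATE For each $h$, run \algtrap$(B_h)$ to get a partial function $\cell_h$ on $B_h$
\STATE For each $h$ and each $t\in B_h^\circ$ with $\cell_h(t)$ undefined, mark $t$ as \emph{retired}. Give each unsettled pair $\{s,t\}$ with $s\in\cA\setminus B_h$ the verdict that its earlier member in $\cA$ is below
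\STATE For each $h$ and each unretired $t\in C_h$, counting only unretired slices $s$, set\\ $\hat\rho(t)\leftarrow\#\{s\in C_1\cup\dots\cup C_{h-2}\}+\#\{s\in B_h^\circ:\cell_h(s)<\cell_h(t)\}$
\STATE $\cA\leftarrow$ the unretired slices in increasing order of $\hat\rho$; \ $D\leftarrow\min\{\lfloor D/2\rfloor,|\cA|\}$
\ENDWHILE
\STATE For each unsettled pair in $\cA$: if its members are more than $D$ positions apart, declare the earlier one below; otherwise add its pair of items to $\cD$
\STATE Play each pair in $\cD$ for $\lceil\eps^{-2}\ln(2n^2/\delta)\rceil$ rounds
\STATE \textbf{Output:} empirical frequencies for pairs in $\cD$, and the estimates of Lemma~\ref{lem:slices} for all other pairs
\end{algorithmic}
\end{algorithm}

\begin{thm}[\algss: Correctness and Sample Complexity]\label{thm:wi}
There is an absolute constant $C_0$ with the following property. If $k\ge C_0/\eps$, then \algss\ with winner probes is \pace\ under WI feedback, with sample complexity $e^{O(1/\eps)}\,n\ln^2n\ln\frac n\delta$.
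\end{thm}

\subsection{The \algtrap\ subroutine}

Lemma~\ref{lem:bracket} gives narrow brackets only on average over the mixture. \algtrap\ (Algorithm~\ref{alg:trap}) therefore makes several passes, each time giving half of the mixture's weight to the items that still need attention. An item that would get too much weight is handled through $\cD$.

The pivots change between passes, but cells are always measured in the same coordinate,
\[
\Phi(x)=\frac1{|B|}\sum_{t\in B}\phi_t(x),\qquad\text{where }\phi_{(i,a)}(x)=\clip\big(rF_i(x)-a+1\big).
\]

A pair of slices in the block $B$ is \emph{open} if it is unsettled and at least one member has no cell. Below, $U$ always denotes the current set of open pairs, $e_i$ is the number of open pairs containing a slice of item $i$, and $b_i$ is the number of slices of $i$ in $B$.

\begin{algorithm}[htbp]
\caption{\algtrap$(B)$}\label{alg:trap}
\begin{algorithmic}[1]
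\STATE \textbf{Initialize:} no slice has a cell
\FOR{at most $2\log_2N+1$ passes, while $U\ne\emptyset$}
\STATE $u\leftarrow|U|$. Find all items $i$ with $e_i>2u/\Lambda$. For each, add to $\cD$ all pairs $\{i,j\}$ with $j\ne i$, $b_j>0$
\IF{now $|U|>u/2$}
\STATE $w_i\leftarrow\frac{b_i}{2|B|}+\frac{e_i}{4|U|}$; obtain brackets from Lemma~\ref{lem:bracket}
\STATE $\hat\Phi_g\leftarrow\frac1{|B|}\sum_{(i,a)\in B}\clip(r\,\lo_{ig}-a+1)$ for $0\le g\le d$
\STATE $g_0\leftarrow0$, $g_L\leftarrow d$, and $g_l\leftarrow\min\{g:\hat\Phi_g\ge l/L\}$ for $0<l<L$
\STATE Call item $i$ \emph{sharp} if $\hi_{ig_l}-\lo_{ig_l}\le1/r$ for every $l$
\FOR{each $t=(i,a)\in B$ with $i$ sharp}
\STATE If some $l$ has $\lo_{ig_l}\le\frac ar$ and $\hi_{ig_l}\ge\frac{a-1}r$, call $t$ \emph{anchored} and set $z_t\leftarrow l$
\STATE Otherwise take the largest $l$ with $\hi_{ig_l}<\frac{a-1}r$, call $t$ \emph{trapped}, and set $z_t\leftarrow l+\frac12$, $\cell(t)\leftarrow l$
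\ENDFOR
\STATE For each unsettled pair whose members were both labelled in this pass, at least one as anchored, declare the member with smaller $z$ below (break ties arbitrarily)
\ENDIF
\ENDFOR
\STATE \textbf{Output:} the partial function $\cell$
\end{algorithmic}
\end{algorithm}

For the analysis, give each slice $t=(i,a)$ a \emph{centre} $c_t\in I_t$ with $F_i(c_t)=(a-\frac12)/r$. Let $\prec$ order the slices by their centres, with ties broken in a fixed way.

\begin{lem}[\algtrap: Correctness]\label{lem:trap}
Let $|B|\ge r\Lambda$. Every pass adds at most $\Lambda|B|$ pairs to $\cD$ and uses weights $w_j\le2/\Lambda$. If the conclusion of Lemma~\ref{lem:bracket} holds in every pass, then on termination:
\begin{enumerate}
\item[(a)] all verdicts given are valid, and every pair in $B$ containing a slice without a cell is settled;
\item[(b)] $\cell(s)+3\le\cell(t)$ implies $s\prec t$;
\item[(c)] for each $l$, at most $6|B|/L$ slices have their cell in $[l-2,l+2]$.
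\end{enumerate}
\end{lem}

\section{Lower Bound}\label{sec:lb}

With smaller subsets than those of Theorem~\ref{thm:wi}, even full rankings do not avoid a quadratic cost.

\begin{thm}[Lower bound below the threshold]\label{thm:lb}
Let $\eps\le1/360$ and $k\le1/(120\eps)$. Every \pacr\ algorithm with top-$m$ feedback has sample complexity at least $n(n-1)/(140m^2)$.
\end{thm}

\begin{proof}[Proof (sketch)]
Start with identical uniform utilities. Perturb the densities of two items $a,b$ by bounded oscillations of frequency about $1/\eps$, a quarter of a period out of phase with each other. This makes $p_{ab}\ge\frac12+\eps$. The perturbations can be chosen orthogonal to all polynomials of degree less than $k$.

Suppose a played set contains only one of $a,b$. The probability of any feedback, given that item's utility, is such a polynomial. So the perturbation has no effect unless $a$ and $b$ are played together. Appendix~\ref{app:lb} gives the full proof.
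\end{proof}

The same argument shows that pairwise comparisons already fail in a classical parametric model, and that independence cannot be dropped.

\begin{prop}[Gaussian utilities]\label{prop:gauss}
PAC ranking of independent Gaussian utilities with unknown means and variances needs $\Omega(n^2)$ rounds when $k=2$. PAC ranking of jointly Gaussian utilities with unknown means and covariance needs $\Omega(n^2/k^2)$ rounds for every $k$.
\end{prop}

\section{Analysis with Top Ranking (TR) feedback}\label{sec:tr}

\subsection{Lower Bounds for Top-$m$ Ranking feedback}

The next two bounds hold for every $k$, including $k=n$. Neither assumes that the algorithm is symmetric.

\begin{thm}[Lower bound for short rankings]\label{thm:lbtr}
There is an absolute constant $c>0$ such that, for $\eps\le1/360$, every \pacr\ algorithm with top-$m$ feedback has sample complexity
\[
\Omega\Big(\min\Big\{\frac{n^2}{m^2},\ \frac{n}{m}\,\eps^2e^{c\kappa}\Big\}\Big).
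\]
\end{thm}

\begin{thm}[Lower bound for rankings of any length]\label{thm:coins}
Every \pacr\ algorithm with top-$m$ feedback has sample complexity $\Omega\big(\frac n{m\eps^2}\ln\frac n\delta\big)$.
\end{thm}

Theorem~\ref{thm:coins} is the counterpart in our setup of the PL lower bound of \cite{SG19}. We include a short proof by a familiar reduction from coin tossing (compare \cite{FRPU,Chi26}).

\subsection{Algorithms for Top-$m$ Ranking feedback}

\subsubsection*{Generalizing \algss.}

If $m<2d$ we run \algss\ unchanged. If $m\ge2d$ we use ranking probes with $M=\min\{m-1,d^2\}$, and carry out many probes in one round by playing the union of their sets.

\begin{thm}[\algss: Correctness and Sample Complexity with TR]\label{thm:tr}
If $k\ge C_0/\eps$, then \algss\ is \pace\ under top-$m$ feedback, with sample complexity
\[
O\Big(\frac n{m\,\eps^{10}}\,e^{O(\kappa)}\ln^2n\,\ln\frac n\delta\Big).
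\]
\end{thm}

One can always split the items into groups of size $\max\{1,\lfloor m/2\rfloor\}$ and play every union of two groups. This takes $O(\frac{n^2}{m^2\eps^2}\ln\frac n\delta)$ rounds. Together with Lemma~\ref{lem:reduce} and Theorems~\ref{thm:lb}, \ref{thm:lbtr} and~\ref{thm:tr}, it gives the following characterization.

\begin{cor}\label{cor:main}
Let $\eps\le1/360$ and $\delta=1/4$. Up to factors polynomial in $\ln n$ and $1/\eps$, the optimal sample complexity of both PAC ranking and PAC estimation is
\[
\frac{n^2}{m^2}\quad\text{if }k\le\frac1{120\eps},\qquad\qquad
\min\Big\{\frac{n^2}{m^2},\ \frac nm\,e^{\Theta(\kappa)}\Big\}\quad\text{if }k\ge\frac{3C_0}\eps.
\]
\end{cor}

\begin{rem}
The feedback length has three regimes. For $m\le1/\eps$ the exponent has the same order as with winner feedback. For $1/\eps\le m\le1/\eps^2$ it is inversely proportional to $m$. For $m\ge1/\eps^2$ the exponential factor is a constant.
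\end{rem}

\subsubsection*{The \algsc\ algorithm for long rankings.}

\algss\ spends the same effort on an item in every block where it appears, and this loses powers of $1/\eps$. \algsc\ (Algorithm~\ref{alg:sc}) divides the utility axis recursively and samples each item in proportion to its estimated mass in each part. For this algorithm we redefine the parameters as
\[
K=\lfloor m^{1/5}\rfloor,\qquad M=K^3,\qquad H=\Big\lceil\frac{3\ln(100n^2)}{\ln K}\Big\rceil,\qquad r=\Big\lceil\frac{100H}\eps\Big\rceil.
\]

The algorithm grows a tree. At node $v$, item $i$ has a budget $T_i(v)\in\{0,r,2r,\dots,r^2\}$, and $A_v=\{i:T_i(v)>0\}$. A node of depth less than $H$ is \emph{internal} if $|A_v|>m/2$, and \emph{small} if $1\le|A_v|\le m/2$. Only internal nodes have children. An internal node has a reference set $R_v$ of $M$ items, a shift $\xi_v\in[0,1)$, and children numbered $0,\dots,K$.

A draw of the utilities \emph{routes} every item down from the root. At an internal node $v$, item $i$ moves to the child numbered
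\begin{equation}\label{eq:route}
\lfloor KY_i/M+\xi_v\rfloor,\qquad\text{where }Y_i=\#\{l\in R_v:X_l<X_i\}.
\end{equation}

To \emph{observe $i$ at $v$} is to obtain a full ranking of a set that contains $i$ and all reference sets on the path from the root to $v$, inclusive. This shows whether $i$ reaches $v$ and, if $v$ is internal, which child it enters. A \emph{sweep} of a level has steps $\tau=1,\dots,r^2$, carried out in separate rounds. In step $\tau$ we observe $i$ at $v$ for all $v$ in the level and all $i$ with $T_i(v)\ge\tau$. The observations at one small node in one step share a round.

\begin{algorithm}[htbp]
\caption{\algsc}\label{alg:sc}
\begin{algorithmic}[1]
\FOR{$\lceil8\ln(n^2/\delta)\rceil$ independent runs}
\STATE Create a root with $T_i=r^2$ for all $i$; set $\hp_{ij}\leftarrow0$ for all $i\ne j$
\FOR{level $\ell=0,\dots,H-1$}
\STATE For each internal $v$ in the level, draw a uniform $M$-subset $R_v$ of $A_v$ and a uniform $\xi_v\in[0,1)$
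\STATE Sweep the level twice, independently
\FOR{each internal $v$ in the level}
\STATE For $i\in A_v$ and each child $c$, let $\hmu_i(c)$ and $\hmu_i'(c)$ be the fractions of the observations of $i$ at $v$, in the first and second sweep, in which $i$ reached $c$
\STATE $T_i(c)\leftarrow r\lfloor r\hmu_i(c)\rfloor$ for $i\in A_v$, and $T_i(c)\leftarrow0$ otherwise
\STATE For distinct $i,j\in A_v$, add $\sum_{c>c'}\hmu_i(c)\hmu'_j(c')$ to $\hp_{ij}$, where $c,c'$ range over the children of $v$
\ENDFOR
\STATE For each small $v$ in the level and distinct $i,j\in A_v$, add to $\hp_{ij}$ the fraction of the first $\min\{T_i(v),T_j(v)\}$ steps of the first sweep in which both were seen to reach $v$ and $i$ beat $j$
\ENDFOR
\ENDFOR
\STATE \textbf{Output:} for each pair, the median of $\hp_{ij}$ over the runs
\end{algorithmic}
\end{algorithm}

\begin{thm}[\algsc: Correctness and Sample Complexity]\label{thm:long}
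There is an absolute constant $C_1$ with the following property. If $m\ge(C_1\eps^{-1}\ln n)^{15}$, then \algsc\ is \pace\ under top-$m$ feedback, with sample complexity
\[
O\Big(\frac n{m\eps^2}\Big(\frac{\ln n}{\ln m}\Big)^3\ln\frac n\delta\Big).
\]
\end{thm}

\begin{rem}
If in addition $m\ge n^\alpha$ for a fixed $\alpha>0$, Theorems~\ref{thm:coins} and~\ref{thm:long} give the exact order $\Theta\big(\frac n{m\eps^2}\ln\frac n\delta\big)$, with constants depending only on $\alpha$. This is the rate obtained in \cite{SG19} for a model with one parameter per item.
\end{rem}

\section{Conclusion and Future Work}

The irrelevance of the subset size in the PL model does not extend to general independent utilities. There, subsets of size $\Theta(1/\eps)$ are necessary and sufficient for a cost nearly linear in $n$. Rankings of length $1/\eps^2$ remove the exponential dependence on the accuracy, and longer rankings recover the PL rate itself.

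The constants and polynomial factors in Theorems~\ref{thm:wi} and~\ref{thm:tr} are large, and we have not optimized them. We do not know the exact constant in the threshold, or whether the PL rate is attainable up to logarithms as soon as $m$ is of order $1/\eps^2$. Proposition~\ref{prop:gauss} rules out arbitrary correlation, but models with a few shared latent factors are a natural next case.

\newpage
\appendix
\section*{\centering Supplementary Material}

\section{Appendix for Section~\ref{sec:setup}}

\subsection{Proof of Lemma~\ref{lem:reduce}}

Define $\widehat\Err$ using $\hp$ in place of $p$. If all estimates are within $\eps/3$, then $|\widehat\Err(\sigma)-\Err(\sigma)|\le\eps/3$ for every $\sigma$. A minimizer of $\widehat\Err$ is then an $\eps$-Best-Ranking.

For $z\ge0$, the rankings with $\widehat\Err\le z$ are the topological orders of the digraph $\{i\to j:\hp_{ij}>\frac12+z\}$. Trying the at most $n^2$ relevant values of $z$ finds a minimizer. \qed

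\section{Appendix for Section~\ref{sec:est}}

\subsection{Proof of Lemma~\ref{lem:bracket}}

\textbf{Step 1: one-sided polynomials.} We use the following theorem of Selberg \cite{Mont}. For every closed arc $J$ of the circle, there are real trigonometric polynomials $S^-\le\1_J\le S^+$ of degree at most $d$ such that $S^+-S^-$ has mean $2/(d+1)$. This difference is nonnegative, so each of its $2d+1$ Fourier coefficients is at most its mean in modulus. Hence $S^+-S^-\le4$ and $|S^\pm|\le5$.

Fix $0<g<d$ and put $v=(1-\cos\theta)/2$. Take $J=\{\theta:v\le g/d\}$, which is symmetric, and replace $S^\pm$ by their even parts. These are polynomials $P_g^\pm(v)$ of degree at most $d$. On $[0,1]$ they are bounded by $5$ in modulus and satisfy
\[
P_g^-(v)\le\1(v<g/d),\qquad\1(v\le g/d)\le P_g^+(v),\qquad\int_0^1(P_g^+-P_g^-)\,dv\le\frac\pi{d+1}.
\]
The first inequality holds at $v=g/d$ by continuity from the right. The last uses $dv\le d\theta/2$ on $[0,\pi]$.

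Now $G(X_i)<g/d$ implies $X_i\le x_g$, which implies $G(X_i)\le g/d$. Also, $G(X)$ is uniform when $X$ has distribution function $G$. Therefore
\begin{equation}\label{eq:sandwich}
\E P_g^-(G(X_i))\le F_i(x_g)\le\E P_g^+(G(X_i)),\qquad\sum_iw_i\,\E\big[(P_g^+-P_g^-)(G(X_i))\big]\le\frac\pi{d+1}.
\end{equation}

\textbf{Step 2: ideal probes.} Let $P$ be one of these polynomials. Suppose for now that we can compare $X_i$ with $M$ independent draws from $G$. We construct an unbiased estimate of $\E P(G(X_i))$ of modulus at most $\Gamma$.

Write $P=\sum_{j\le d}a_jQ_j$ in the shifted Legendre polynomials $Q_j(v)=\sum_l(-1)^{j+l}\binom jl\binom{j+l}lv^l$. They are orthogonal on $[0,1]$, with $|Q_j|\le1$ there and $\int_0^1Q_j^2=1/(2j+1)$. By Cauchy--Schwarz,
\[
\sum_j|a_j|\le(d+1)\|P\|_{L^2[0,1]}\le5(d+1).
\]

\emph{Winner probes.} The absolute coefficients of $Q_j$ sum to at most $\sum_l\binom jl2^{j+l}=6^j$. So $P=\sum_l\alpha_lv^l$ with $|\alpha_l|\le5(d+1)6^d$. Draw $l$ uniformly from $\{0,\dots,d\}$ and play $i$ against $l$ draws. Item $i$ wins with probability $\E G(X_i)^l$, so we return $(d+1)\alpha_l\1(i\text{ wins})$.

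\emph{Ranking probes.} Let $Y$ be the number of draws that $i$ beats. Given $G(X_i)=v$, it has law $\mathrm{Bin}(M,v)$. For a polynomial $f$, let $\tilde f(y)$ be the mean of $f$ under $\mathrm{Beta}(y+1,M-y+1)$, and put $(\mathcal Kf)(v)=\E\tilde f(\mathrm{Bin}(M,v))$.

This Beta law is the posterior of $v$ under a uniform prior, so $\mathcal K$ is self-adjoint in $L^2[0,1]$. For $f=v^j$ we have $\tilde f(y)=\prod_{l=1}^j\frac{y+l}{M+1+l}$. Thus for $j\le d$, the polynomial $\mathcal Kv^j$ has degree $j$ and leading coefficient
\[
\lambda_j=\prod_{l=1}^j\frac{M+1-l}{M+1+l}.
\]
Since $\mathcal K$ is self-adjoint and does not raise degrees, $\mathcal KQ_j=\lambda_jQ_j$. Since $M+1\ge2d$,
\[
\lambda_j^{-1}\le\exp\Big(\sum_{l=1}^d\frac{2l}{M+1-l}\Big)\le e^{2d(d+1)/(M+1)}.
\]
We return $\sum_ja_j\tilde Q_j(Y)/\lambda_j$. It is unbiased, and it is bounded by $\Gamma$ because $|\tilde Q_j|\le1$.

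For either kind of probe, one observation serves all the polynomials $P_g^\pm$.

\smallskip
\textbf{Step 3: real probes.} Draw $M$ items independently from $w$. If they are distinct from each other and from $i$, use their utilities as the draws. Otherwise return $0$. This can be coupled with an ideal probe so that the two differ with probability at most $\binom{M+1}2\frac2\Lambda=\frac1{2d\Gamma}$. The bias is therefore at most $1/(2d)$.

By Hoeffding's inequality, an average of $T$ probes deviates from its mean by more than $1/(2d)$ with probability at most $2e^{-T/(8d^2\Gamma^2)}\le\eta/(2dn)$. So with probability at least $1-\eta$, every $\E P_g^\pm(G(X_i))$ is estimated to within $1/d$.

Let $\lo_{ig}$ be the estimate for $P_g^-$ minus $1/d$, and let $\hi_{ig}$ be the estimate for $P_g^+$ plus $1/d$. By \eqref{eq:sandwich} the brackets are correct, and their weighted width is at most $\frac\pi{d+1}+\frac4d\le\frac8d$. \qed

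\subsection{Proof of Lemma~\ref{lem:slices}}

Suppose $(j,b)$ is validly declared below $(i,a)$, with $a\le r-2$ and $b\ge3$. Then there are $x\le y$ with $F_j(x)\ge\frac{b-2}r$ and $F_i(y)\le\frac{a+1}r$. The event
\[
F_i(X_i)\in\Big(\frac{a+1}r,\frac{a+2}r\Big),\qquad F_j(X_j)\in\Big(\frac{b-3}r,\frac{b-2}r\Big)
\]
has probability $r^{-2}$ and implies $X_j<x\le y<X_i$. These events are disjoint for different $(a,b)$, and we excluded at most $4r$ pairs $(a,b)$. Hence $p_{ij}\ge\hp_{ij}-4/r$. Exchanging $i$ and $j$ gives $1-p_{ij}\ge1-\hp_{ij}-4/r$. \qed

\section{Appendix for Section~\ref{sec:wi}}

\subsection{Proof of Lemma~\ref{lem:trap}}

At the start of a pass $\sum_ie_i=2u$, so fewer than $\Lambda$ items have $e_i>2u/\Lambda$. This bounds the additions to $\cD$. After them, every $e_i$ is at most $2u/\Lambda$. If still $|U|>u/2$, then $w$ is a probability vector with $w_i\le\frac r{2|B|}+\frac1\Lambda\le\frac2\Lambda$. From now on assume that the brackets satisfy Lemma~\ref{lem:bracket}.

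\smallskip
\textbf{The chosen pivots are evenly spaced in $\Phi$.} The function $\clip$ is nondecreasing and $1$-Lipschitz, and $b_i/|B|\le2w_i$. Hence
\[
0\le\Phi(x_g)-\hat\Phi_g\le\frac{16r}d,\qquad\Phi(x_g)-\Phi(x_{g-1})\le\frac{2r}d.
\]
Also $\hat\Phi_0=0$ and $\hat\Phi_d=1$. Put $y_l=x_{g_l}$, so that $y_0\le\dots\le y_L$. The minimality of $g_l$ and the inequality $18r/d\le1/L$ give
\begin{equation}\label{eq:pivots}
\frac lL\le\Phi(y_l)\le\frac{l+1}L\qquad(0\le l\le L).
\end{equation}

\textbf{Verdicts are valid.} If $t=(i,a)$ is anchored at $l$, then sharpness gives $\frac{a-2}r\le F_i(y_l)\le\frac{a+1}r$, so $y_l\in I_t$. Take $y_l$ as the witness of $t$.

If $t$ is trapped at $l$, then $l<L$ and $\hi_{ig_{l+1}}\ge\frac{a-1}r$. Since $t$ is not anchored, $\lo_{ig_{l+1}}>\frac ar$. Thus
\begin{equation}\label{eq:trapped}
\phi_t(y_l)=0,\qquad\phi_t(y_{l+1})=1,\qquad y_l<c_t<y_{l+1}.
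\end{equation}
Take $c_t$ as the witness of $t$. When $z_s\le z_t$ and one of the two slices is anchored, the witness of $s$ is at most that of $t$. So the verdict is valid.

\smallskip
\textbf{Each pass halves $U$.} This is immediate if the test in line~4 fails. Otherwise, Markov's inequality shows that the items that are not sharp have total weight at most $L\cdot8r/d=1/8$. Since $e_i\le4|U|w_i$, at most $|U|/2$ open pairs involve such an item. Every other open pair gets a verdict or has both members trapped, and so ceases to be open. Initially $|U|\le N^2$, so $U$ becomes empty within the allowed number of passes. This proves (a).

\smallskip
\textbf{Cells.} The function $\Phi$ is the same in every pass. By \eqref{eq:pivots} and \eqref{eq:trapped}, each slice $t$ with a cell has points $y<c_t<y'$ such that
\[
\phi_t(y)=0,\qquad\phi_t(y')=1,\qquad\frac{\cell(t)}L\le\Phi(y)\le\Phi(y')\le\frac{\cell(t)+2}L.
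\]
If $\cell(s)+3\le\cell(t)$, then $\Phi(c_s)<\Phi(c_t)$, which proves (b).

For (c), consider the slices with cell in $[l-2,l+2]$. Between the smallest of their points $y$ and the largest of their points $y'$, each of them contributes $1/|B|$ to the increase of $\Phi$. That increase is at most $6/L$. \qed

\subsection{Proof of Theorem~\ref{thm:wi}}

There are at most $\log_2N+1$ phases, $N$ blocks per phase and $2\log_2N+1$ passes per block. So Lemma~\ref{lem:bracket} is used at most $2N^3$ times. Since $D\le|\cA|$, every block contains a full segment, and $r\Lambda\le D\le|B_h|\le5D$. Each use of Lemma~\ref{lem:bracket} thus has admissible weights and, given the past, fails with probability at most $\eta$. With probability at least $1-\delta/2$ none fails, and we assume this.

\smallskip
\textbf{Correctness.} We show that the following hold initially and after each phase.
\begin{enumerate}
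\item[(I1)] All verdicts are valid, and every pair containing a retired slice is settled.
\item[(I2)] If $t$ is more than $D$ positions after $s$ in $\cA$, then $s\prec t$.
\end{enumerate}
Both are vacuous initially.

Suppose $t\in B_h^\circ$ retires because $\cell_h(t)$ is undefined. Its pairs within $B_h$ are settled by Lemma~\ref{lem:trap}(a). A full segment separates $t$ from any $s\in\cA\setminus B_h$. By (I2), the verdict on $\{s,t\}$ agrees with the order of the centres, and so is valid. This preserves (I1).

For an unretired $t\in C_h$, let $\rho(t)$ count the unretired slices $s\prec t$. By (I2), the slices in $C_{h'}$ precede $t$ in $\prec$ when $h'\le h-2$, and follow it when $h'\ge h+2$. Every unretired slice of $B_h^\circ$ has a value of $\cell_h$. By Lemma~\ref{lem:trap}(b), $\hat\rho(t)$ and $\rho(t)$ can disagree only about slices whose cell is within $2$ of $\cell_h(t)$. Part (c) then gives
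\[
|\hat\rho(t)-\rho(t)|\le6\cdot5D/L=D/8.
\]
The values of $\rho$ are $0,1,2,\dots$, and changing each number of a list by at most $D/8$ changes each order statistic by at most $D/8$. So the new position of $t$, counted from $0$, is within $D/8$ of $\hat\rho(t)$, and within $D/4$ of $\rho(t)$. Slices more than $D/2$ positions apart are therefore ordered correctly. This preserves (I2).

After line~10 all pairs of slices are settled and all verdicts are valid. For pairs of items outside $\cD$, Lemma~\ref{lem:slices} gives error at most $4/r\le\eps$. By Hoeffding's inequality, all pairs in $\cD$ are estimated to within $\eps$ except with probability $\delta/2$.

\smallskip
\textbf{Sample complexity.} The following counts hold on every run. (If a bracket fails and some verdicts are missing, the output is arbitrary.) The main loop is entered only if $n\ge\Lambda\ge d$. In that case $\ln N=O(\ln n)$ and $T=O(d^2\Gamma^2\ln\frac n\delta)$.

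Run the passes of all blocks of a phase in parallel. There are then $O(\ln^2n)$ passes in total. Since $\sum_h|B_h|\le5N$, each pass makes at most $5N$ series of $T$ probes and adds at most $5N\Lambda$ pairs to $\cD$. Line~10 adds at most $Nr\Lambda$ pairs. Hence
\begin{equation}\label{eq:count}
\#\text{probes}=O\Big(Nd^2\Gamma^2\ln^2n\ln\frac n\delta\Big),\qquad|\cD|=O(Nr\Lambda\ln^2n).
\end{equation}
For winner probes, $\Gamma$ and $\Lambda$ are $e^{O(1/\eps)}$, and each played set has at most $d+1\le C_0/\eps$ items. The theorem follows. \qed

\section{Appendix for Section~\ref{sec:lb}}\label{app:lb}

\subsection{A hidden-pair inequality}

Let $\nu_0$ be a model. For each ordered pair $a\ne b$, let $\nu_{ab}$ be a model in which every $\eps$-Best-Ranking puts $a$ before $b$. Let $\Delta_{ab}(S)$ be the total variation distance between the laws of the feedback on $S$ under $\nu_0$ and $\nu_{ab}$. We write $\Pr_0$ and $\E_0$ for probability and expectation under $\nu_0$.

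\begin{lem}\label{lem:hidden}
Suppose an algorithm stops almost surely under $\nu_0$, after $\tau$ rounds, and is correct with probability at least $3/4$ under every $\nu_{ab}$. Then
\[
\E_0[\tau]\cdot\max_{|S|\le k}\sum_{a\ne b}\Delta_{ab}(S)\ge\frac{n(n-1)}4.
\]
\end{lem}

\begin{proof}
Run the algorithm under $\nu_0$ and $\nu_{ab}$ with the same internal randomness. Couple the feedback optimally as long as the runs agree. They ever differ with probability at most $\E_0\sum_{t\le\tau}\Delta_{ab}(S_t)$, where $S_t$ is the set played in round $t$. Thus
\[
\Pr\nolimits_0(b\text{ is ranked before }a)\le\frac14+\E_0\sum_{t\le\tau}\Delta_{ab}(S_t).
\]
Summed over ordered pairs, the left side equals $n(n-1)/2$.
\end{proof}

\subsection{The problem instances}

Let $\eps\le1/360$, $q=\lfloor1/(60\eps)\rfloor\ge6$ and $d_0=q-2$. Then $\max\{4,\frac1{120\eps}\}\le d_0\le\frac1\eps$. For $x=\cos\theta$ with $\theta\in[0,\pi]$, define
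\[
g(x)=\sin q\theta,\qquad\psi(x)=\int_{-1}^xg=\frac12\Big(\frac{\sin(q+1)\theta}{q+1}-\frac{\sin(q-1)\theta}{q-1}\Big).
\]
Set both to zero outside $[-1,1]$. Then $|g|\le1$ and $|(q-1)\psi|\le1$.

If $P$ is a polynomial of degree less than $d_0$, then $P(\cos\theta)\sin\theta$ is a sine polynomial of degree at most $q-2$. Orthogonality of sines on $[0,\pi]$ gives
\begin{equation}\label{eq:orth}
\int Pg\,dx=\int P\psi\,dx=0.
\end{equation}

Under $\nu_0$ all utilities are uniform on $[-1,3]$. Under $\nu_{ab}$, item $a$ has density $(1+(q-1)\psi)/4$ on $[-1,3]$, item $b$ has density $(1+g)/4$, and the other items are unchanged. By \eqref{eq:orth}, every pair other than $\{a,b\}$ has preference probability $\frac12$. Since $F_b(x)=(x+1+\psi(x))/4$, we also get
\[
p_{ab}-\frac12=\frac{q-1}{16}\int\psi^2\,dx\ge\frac{q-1}{16}\int_0^\pi\big(\psi(\cos\theta)\sin\theta\big)^2d\theta.
\]
The coefficient of $\cos q\theta$ in $\psi(\cos\theta)\sin\theta$ is $\frac14(\frac1{q+1}+\frac1{q-1})\ge\frac1{2q}$. So the last integral is at least $\pi/(8q^2)$, and
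\[
p_{ab}-\frac12\ge\frac{\pi(q-1)}{128q^2}\ge\frac1{60q}\ge\eps.
\]
A ranking with $a$ before $b$ has $\Err=0$, and every other ranking has $\Err\ge\eps$. So Lemma~\ref{lem:hidden} applies.

\begin{lem}\label{lem:tv}
For these instances and top-$m$ feedback, let $|S|=s$.
\begin{enumerate}
\item[(a)] If $s\ge4m$, then $\Delta_{ab}(S)\le e^{-s/8}$.
\item[(b)] If $S$ contains exactly one of $a,b$, then $\Delta_{ab}(S)\le(1+s/d_0)\,e^{-d_0^2/(2s)}$. If moreover $s\le d_0$, then $\Delta_{ab}(S)=0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) All the densities agree on $(1,3]$, which has probability $\frac12$. Couple the two models so that the same items fall in $(1,3]$, with the same utilities. The feedback agrees whenever at least $m$ items of $S$ do so. By Hoeffding's inequality, $\Pr(\mathrm{Bin}(s,\frac12)<s/4)\le e^{-s/8}$.

(b) Let $Y$ be the number of items of $S$ that the perturbed item beats. In both models, the other items are in uniformly random order given $Y$. So it suffices to bound the change in $\Pr(Y\in A)$ for each set $A$. This change equals
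\[
\frac14\int_{-1}^1B\Big(\frac{x+1}4\Big)h(x)\,dx,\qquad B(v)=\sum_{y\in A}\binom{s-1}yv^y(1-v)^{s-1-y},
\]
where $h$ is $g$ or $(q-1)\psi$. If $s\le d_0$, it vanishes by \eqref{eq:orth}.

In general, put $v=\sin^2(\varphi/2)$ and expand $B(v)=\sum_j\beta_j\cos j\varphi$. Here $\cos j\varphi$ is a polynomial of degree $j$ in $v$. For complex $\varphi$ with imaginary part $z$,
\[
|B(v)|\le(|v|+|1-v|)^{s-1}=(\cosh z)^{s-1}\le e^{sz^2/2}.
\]
Shifting the Fourier integral to $|z|=j/s$ gives $|\beta_j|\le2e^{-j^2/(2s)}$. By \eqref{eq:orth}, only the terms with $j\ge d_0$ contribute. So the change is at most
\[
\frac12\sum_{j\ge d_0}|\beta_j|\le e^{-d_0^2/(2s)}\sum_{l\ge0}e^{-ld_0/s}\le\Big(1+\frac s{d_0}\Big)e^{-d_0^2/(2s)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Fix $S$ with $|S|=s$. Pairs disjoint from $S$ contribute nothing to $\sum_{a\ne b}\Delta_{ab}(S)$. By Lemma~\ref{lem:tv}(a), pairs inside $S$ contribute at most
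\begin{equation}\label{eq:both}
\max\Big\{16m^2,\ \sup_{s>0}s^2e^{-s/8}\Big\}\le35m^2.
\end{equation}
Since $s\le k\le d_0$, the remaining pairs contribute nothing, by Lemma~\ref{lem:tv}(b). Now apply Lemma~\ref{lem:hidden}. \qed

\subsection{Proof of Proposition~\ref{prop:gauss}}

Let $\nu_0$ have independent standard Gaussian utilities, and assume $\E_0\tau<\infty$. Let $Z,Z_a,Z_b$ be further independent standard Gaussians, and let $\gamma>0$. Under $\nu_{ab}$ set
\[
X_a=W+\gamma(1+Z_a),\qquad X_b=W-\gamma(1+Z_b),
\]
with $W=0$ for the first claim and $W=Z$ for the second. Ranking by means has $\Err=0$, and $p_{ab}=\Pr(Z<\sqrt2)>\frac34$. So $a$ must precede $b$.

Suppose $S$ contains exactly one of $a,b$. Then $\Delta_{ab}(S)\to0$ as $\gamma\to0$. For the first claim this holds because $|S|\le2$ and the winning probability tends to $\frac12$. For the second it holds because the perturbed marginal tends to the standard Gaussian in total variation. Letting $\gamma\to0$ in Lemma~\ref{lem:hidden} gives $\E_0\tau\ge n(n-1)/(4k(k-1))$. \qed

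\section{Appendix for Section~\ref{sec:tr}}

\subsection{Proof of Theorem~\ref{thm:lbtr}}

Use the instances of Appendix~\ref{app:lb}. Put $s_0=4m+2d_0$ and $\zeta=e^{-d_0^2/(2s_0)}$, and note that $8\le s_0\le3md_0$. Let $S$ have size $s$ and contain exactly one of $a,b$. We claim that $s\,\Delta_{ab}(S)\le2d_0s_0\zeta$.

\textbf{Case 1:} $s\le s_0\le d_0^2$. Lemma~\ref{lem:tv}(b) gives $\Delta_{ab}(S)\le(1+d_0)\zeta$.

\textbf{Case 2:} $s\le s_0$ and $s_0>d_0^2$. Here $\zeta\ge e^{-1/2}$, so $\Delta_{ab}(S)\le1\le2\zeta$.

\textbf{Case 3:} $s>s_0$. Lemma~\ref{lem:tv}(a) gives $s\,\Delta_{ab}(S)\le s_0e^{-s_0/8}\le s_0\zeta$, because $s_0\ge2d_0$.

There are at most $2ns$ such ordered pairs. With \eqref{eq:both}, for every $S$,
\[
\sum_{a\ne b}\Delta_{ab}(S)\le35m^2+12\,nm\,d_0^2\exp\Big(-\frac{d_0^2}{8m+4d_0}\Big).
\]
Since $d_0=\Theta(1/\eps)$, we have $d_0^2/(8m+4d_0)=\Theta(\kappa)$. Lemma~\ref{lem:hidden} completes the proof. \qed

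\subsection{Proof of Theorem~\ref{thm:coins}}

Form $n'=\lfloor n/2\rfloor\ge4$ pairs of items, supported on disjoint intervals, and put any remaining item below them all. In pair $g$, one item is uniform on the middle third of the interval. The other is uniform on the top third with probability $\frac12+s_g\eps$, and uniform on the bottom third otherwise. Draw the signs $s_g\in\{\pm1\}$ independently and uniformly.

An $\eps$-Best-Ranking determines all the signs. A round can be simulated by tossing at most $m$ of the corresponding coins, since the feedback involves only the highest $m$ pairs that meet the played set. We may assume $\E\tau<\infty$.

Let $\lambda=\ln\frac{1+2\eps}{1-2\eps}=O(\eps)$. Let $W_g$ be $\lambda$ times the number of heads minus the number of tails of coin $g$ at the end. Given the tosses, the signs are independent, and the less likely value of $s_g$ has probability $u_g=1/(1+e^{|W_g|})$. Hence $\E\prod_g(1-u_g)\ge1-\delta$.

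By Markov's inequality, with probability at least $\frac13$ the product is at least $1-\frac32\delta$. In that case $\sum_gu_g\le-\ln(1-\frac32\delta)\le2\delta$. Convexity of $1/(1+e^z)$ on $z\ge0$ then gives $\sum_g|W_g|\ge n'\ln(\frac{n'}{2\delta}-1)$.

Each toss of coin $g$ increases $s_gW_g$ by $2\eps\lambda$ in expectation. Also,
\[
\E[s_gW_g\mid\text{tosses}]=|W_g|(1-2u_g)\ge(|W_g|-1)_+.
\]
Wald's identity gives
\[
2\eps\lambda\,m\,\E\tau\ge\sum_g\E[s_gW_g]\ge\frac{n'}3\Big(\ln\Big(\frac{n'}{2\delta}-1\Big)-1\Big)=\Omega\Big(n\ln\frac n\delta\Big),
\]
where we used $n'/(2\delta)\ge8$. Some choice of signs attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:tr}}

If $m<2d$, then $m=O(1/\eps)$ and $\kappa=\Omega(1/\eps)$, so Theorem~\ref{thm:wi} already gives the bound.

Let $m\ge2d$ and $M=\min\{m-1,d^2\}\ge2d-1$. Since $m\eps^2\ge\eps$,
\[
\frac{2d(d+1)}{M+1}\le4+\frac{4d^2}m=4+O(\kappa).
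\]
Thus $\Gamma=O(\eps^{-1}e^{O(\kappa)})$ and $\Lambda=O(\eps^{-6}e^{O(\kappa)})$.

In a pass, take the $\tau$-th probe of each of the at most $5N$ series. Play unions of $\lfloor m/(M+1)\rfloor$ of these sets at a time. Each union is ranked in full, so it reveals the outcome of every probe in it. Probes of one series fall in different rounds, so Lemma~\ref{lem:bracket} and the correctness proof of Theorem~\ref{thm:wi} apply unchanged. In the same way, play the pairs of $\cD$ in groups of $\lfloor m/2\rfloor$.

Since $n\ge m$, rounding changes the bounds only by a constant factor. By \eqref{eq:count}, the number of rounds is
\[
O\Big(\Big(\frac{NMd^2\Gamma^2}m+\frac{Nr\Lambda}{m\eps^2}\Big)\ln^2n\ln\frac n\delta\Big)=O\Big(\frac n{m\eps^{10}}\,e^{O(\kappa)}\ln^2n\ln\frac n\delta\Big).
\]
\qed

\subsection{Proof of Theorem~\ref{thm:long}}

We have $H=O(\ln n/\ln m)$ and $r\ge100H$. For $C_1$ large enough, the assumption on $m$ gives $K\ge8r^3$. In particular $HM\le K^4\le\lfloor m/2\rfloor$.

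We show that one run takes $O(Hnr^2/m)$ rounds in expectation, and estimates any fixed $p_{ij}$ to within $\eps$ with probability at least $\frac34$. By Hoeffding's inequality, each median then fails with probability at most $\delta/n^2$, and the theorem follows.

For a given tree, let $\mu_i(v)$ be the probability that a fresh draw of the utilities routes $i$ to $v$. This is defined whether or not $i\in A_v$. It is determined by the reference sets and shifts of the proper ancestors of $v$, and it sums to at most $1$ over each level.

\smallskip
\textbf{Step 1: budgets.} Let $c$ be a child of $v$ and let $i\in A_v$. Condition on everything before the sweeps of the level of $v$. Then $\mu=\mu_i(c)$ is fixed, and $\hmu_i(c)$ is the mean of at least $r$ independent Bernoulli$(\mu)$ variables. We claim that
\begin{equation}\label{eq:budget}
\E\,T_i(c)\le r^2\mu,\qquad\mu\Pr(T_i(c)=0)\le\frac4r,\qquad\E\Big[\frac\mu{T_i(c)};\ T_i(c)>0\Big]\le\frac8{r^2}.
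\end{equation}
The first bound is immediate. For the others, assume $\mu>0$. Chebyshev's inequality gives $\Pr(\hmu_i(c)<\mu/2)\le4/(r\mu)$.

The second bound is trivial if $\mu\le4/r$. Otherwise $T_i(c)=0$ implies $\hmu_i(c)<1/r<\mu/2$, and the bound follows.

For the third, suppose $T_i(c)>0$. If $\hmu_i(c)\ge\mu/2$, then $T_i(c)\ge r^2\hmu_i(c)/2\ge r^2\mu/4$, so this case contributes at most $4/r^2$. The other case contributes at most $\frac\mu r\cdot\frac4{r\mu}=4/r^2$. At the root, $\mu_i=1$ and $T_i=r^2$, so \eqref{eq:budget} holds there as well.

\smallskip
\textbf{Step 2: number of rounds.} By \eqref{eq:budget}, on each level $\E\sum_{v,i}T_i(v)\le nr^2$, and hence $\E\sum_v|A_v|\le nr$. A level thus has at most $2nr/m$ internal nodes in expectation. So the expected number of nodes on the next level is at most
\[
\frac{2(K+1)nr}m\le\frac n{HM},
\]
because $4K^4r^2\le m$. The same bound holds for the root level.

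In step $\tau$ of a sweep, divide the items to be observed at $v$ into groups of size $\lfloor m/2\rfloor$ and at most one smaller group. A small node has at most one group. Add to each group the at most $HM$ reference items on the path to $v$. Each resulting set has at most $m$ items. The total size of the sets for $v$ is at most $HM$ plus twice the number of items observed.

Pack the sets of this step greedily into rounds of total size at most $m$, and play the union in each round. Sets of total size $z$ need at most $1+2z/m$ rounds. The expected cost of a sweep is therefore at most
\[
r^2+\frac2m(nr^2+2nr^2)\le\frac{7nr^2}m,
\]
and a run has $2H$ sweeps.

\smallskip
\textbf{Step 3: the tree ends before depth $H$.} Fix an internal node $v$, and condition on everything before the sweeps of its level. For a child $c$, let $Z_c$ be the number of items of $A_v$ that one draw routes to $c$. Any two observations are made either in the same round or in independent rounds. So for $l,l'\in A_v$,
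\[
\E[\hmu_l(c)\hmu_{l'}(c)]\le\mu_l(c)\mu_{l'}(c)+\Pr(l\text{ and }l'\text{ both reach }c).
\]
Since $|A_c|\le r\sum_{l\in A_v}\hmu_l(c)$, we get $\E|A_c|^2\le r^2\big((\E Z_c)^2+\E Z_c^2\big)\le2r^2\,\E Z_c^2$.

By \eqref{eq:route}, $\sum_cZ_c^2$ is at most the number of ordered pairs $(l,l')\in A_v^2$ with $|Y_l-Y_{l'}|<M/K=K^2$. Fix the utilities and average over $R_v$. For a given $l$, list $A_v$ cyclically in increasing order of utility, starting at $l$. An item $l'$ with $X_{l'}\ge X_l$ and $Y_{l'}-Y_l<K^2$ appears no later than the $K^2$-th member of $R_v$. The expected position of that member is
\[
K^2\,\frac{|A_v|+1}{M+1}\le\frac{|A_v|}K.
\]
Thus $\E\sum_cZ_c^2\le2|A_v|^2/K$. With the average over $R_v$ included,
\[
\E\sum_c|A_c|^2\le\frac{4r^2}K|A_v|^2\le K^{-1/3}|A_v|^2.
\]
Iterating, the expected sum of $|A_v|^2$ over depth $H$ is at most $n^2K^{-H/3}\le\frac1{100}$. Let $\mathcal G$ be the event that $A_v=\emptyset$ for every node of depth $H$. Then $\Pr(\mathcal G)\ge0.99$.

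\smallskip
\textbf{Step 4: routes are nearly independent.} Fix $i\ne j$. Let $G_v=\frac1M\sum_{l\in R_v}F_l$. Define the \emph{ideal route} of $i$ by replacing $Y_i/M$ with $G_v(X_i)$ in \eqref{eq:route}. Given the tree, this route depends only on $X_i$. So the ideal routes of $i$ and $j$ are independent.

Let $\beta_i$ be the probability, given the tree, that the actual and ideal routes of $i$ differ in a fresh draw. If they differ, the two rules disagree at some internal node of the ideal route. Condition on $X_i$ and on the tree down to level $\ell$, including the reference sets of that level but not its shifts. Let $v$ be the node of the ideal route on level $\ell$, if there is one and it is internal. Then
\[
\E\Big|\frac{Y_i}M-G_v(X_i)\Big|\le\frac1{2\sqrt M}+\frac1M\le\frac2{\sqrt M},
\]
where the term $1/M$ allows for $i\in R_v$. For a uniform shift $\xi$, we have $\Pr(\lfloor z+\xi\rfloor\ne\lfloor z'+\xi\rfloor)\le|z-z'|$. So the rules disagree at $v$ with probability at most $2K/\sqrt M=2/\sqrt K$. Hence $\E\beta_i\le2H/\sqrt K$.

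Let $\mu_{ij}(v,v')$ be the probability that one draw routes $i$ to $v$ and $j$ to $v'$. Put
\[
\Delta=\sum_{v,v'\text{ childless}}|\mu_{ij}(v,v')-\mu_i(v)\mu_j(v')|.
\]
The joint law of the two routes is within total variation distance $\beta_i+\beta_j$ of the joint law of the ideal routes. So is the product of its marginals. Therefore $\Delta\le4(\beta_i+\beta_j)$, and
\begin{equation}\label{eq:delta}
\E\Delta\le\frac{16H}{\sqrt K}\le\frac Hr.
\end{equation}

\textbf{Step 5: decomposing the error.} Call $v$ \emph{shared} if $i,j\in A_v$. The shared nodes form a subtree containing the root. Let $\cF$ be the set of unshared children of shared nodes. Let $t(v)$ be the probability that both items reach $v$ and $X_i>X_j$.

If two routes separate, the item that enters the higher child has the larger utility. On $\mathcal G$ every shared node is internal or small, so
\[
p_{ij}=\sum_{v\text{ shared, internal}}\ \sum_{c>c'}\mu_{ij}(c,c')+\sum_{v\text{ shared, small}}t(v)+\sum_{v\in\cF}t(v),
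\]
where $c,c'$ range over the children of $v$. In the last sum, $0\le t(v)\le\mu_{ij}(v,v)$. The terms $\mu_{ij}(c,c')$ and $\mu_{ij}(v,v)$ refer to disjoint sets of pairs of routes. Replacing them by products of marginals therefore costs at most $\Delta$ in total.

Let $\hat t(v)$ be the fraction added in line~11. On $\mathcal G$ we obtain $|\hp_{ij}-p_{ij}|\le\Delta+E_1+E_2+|E_3|$, where
\begin{align*}
E_1&=\sum_{v\in\cF}\mu_i(v)\mu_j(v),\\
E_2&=\sum_{v\text{ shared, internal}}\Big|\sum_{c>c'}\big(\hmu_i(c)\hmu_j'(c')-\mu_i(c)\mu_j(c')\big)\Big|,\\
E_3&=\sum_{v\text{ shared, small}}\big(\hat t(v)-t(v)\big).
\end{align*}
We bound their expectations without conditioning on $\mathcal G$.

\emph{The term $E_1$.} Each $v\in\cF$ has a shared parent, and $T_i(v)=0$ or $T_j(v)=0$. By the second bound of \eqref{eq:budget}, a level contributes at most $\frac4r\,\E\sum_v(\mu_i(v)+\mu_j(v))\le\frac8r$. So $\E E_1\le8H/r$.

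\emph{The term $E_2$.} Write the inner sum at $v$ as
\[
\sum_{c'}\hmu_j'(c')\sum_{c>c'}\big(\hmu_i(c)-\mu_i(c)\big)+\sum_c\mu_i(c)\sum_{c'<c}\big(\hmu_j'(c')-\mu_j(c')\big).
\]
Each innermost sum is the error of an empirical frequency, for an event of probability at most $\mu_i(v)$ or $\mu_j(v)$ respectively. The two sweeps are independent. So, given everything before them, the expected modulus is at most
\[
\mu_j(v)\sqrt{\frac{\mu_i(v)}{T_i(v)}}+\mu_i(v)\sqrt{\frac{\mu_j(v)}{T_j(v)}}.
\]
By the third bound of \eqref{eq:budget} and Jensen's inequality, a level contributes at most $2\sqrt8/r$. So $\E E_2\le6H/r$.

\emph{The term $E_3$.} The contribution of each level has mean zero given the past, so different levels are uncorrelated. Within a level, two of the indicators being averaged come either from different rounds, or from the same round and different nodes. In the first case they are independent. In the second they cannot both equal $1$, so their covariance is nonpositive. Hence
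\[
\E E_3^2\le\E\sum_{v\text{ shared, small}}\frac{\mu_{ij}(v,v)}{\min\{T_i(v),T_j(v)\}}
\le\E\sum_{v\text{ shared, small}}\Big(\frac{\mu_i(v)\mu_j(v)}{T_i(v)}+\frac{\mu_i(v)\mu_j(v)}{T_j(v)}\Big)+\frac{\E\Delta}r.
\]
By \eqref{eq:budget} and \eqref{eq:delta}, this is at most $17H/r^2$. So $\E|E_3|\le5H/r$.

Altogether, $\E[\Delta+E_1+E_2+|E_3|]\le20H/r\le\eps/5$. Markov's inequality and Step~3 give
\[
\Pr(|\hp_{ij}-p_{ij}|>\eps)\le\frac15+\frac1{100}<\frac14,
\]
which completes the proof. \qed

\end{document}
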